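# Proper efficiency for an inexact scalarized proximal algorithm with quasi-distance in convex multi-objective minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Papa Quiroz, Rocha, Oliveira and Gregório studied an inexact proximal algorithm with quasi-distance for convex multi-objective problems. They proved that its accumulation points are efficient, provided that the initial level set is bounded and the stopping rule never applies. Under the same hypotheses, we determine how far this conclusion can be strengthened. With two objectives, the accumulation points are properly efficient. With three objectives this fails: on a smooth planar problem, no descent sequence with sufficient decrease, started in an open set that depends on the decrease constant, approaches a properly efficient point. For any number of objectives we give a necessary condition on the limit value. For objectives bounded below, it is the strongest condition that can be expressed through the Pareto front. For three convex quadratics, errors of order $o(1/k)$ guarantee proper efficiency, while errors of order $O(1/k)$ do not.

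**Mathematics Subject Classification** 65K05 · 90C25 · 90C29

## 1 Introduction

The proximal point algorithm of Martinet [10] and Rockafellar [14] minimizes a convex function by solving a sequence of regularized problems. Bonnel et al. [4] carried it over to a vector objective $F$. For the Pareto order, an iteration has the form

$$x^{k+1}\in\operatorname{argmin}\Big\{\langle F(x),z^k\rangle+\tfrac{\beta_k}{2}q^2(x,x^k)\ \Big|\ F(x)\le F(x^k)\Big\},\tag{1}$$

where $z^k$ is a vector of weights and $q$ is the Euclidean distance.

Convergence theorems for methods of this kind give Pareto critical points [2], weak efficient solutions [4] or efficient solutions [5, 12]. Rocha et al. [12] allowed $q$ to be a quasi-distance. Papa Quiroz et al. [11] obtained efficient solutions for an inexact version, called QDIP, whose errors $\varepsilon_k$ only have to tend to zero.

The next solution concept is Geoffrion's proper efficiency [7], which rules out unbounded trade-offs between the objectives. Every minimizer of a positively weighted sum has this property, and the weights of QDIP are eventually bounded away from zero. However, the multipliers of the constraint in (1) are added to the weights, and they may be unbounded. For linear problems every efficient solution is proper [9]. For nonlinear convex problems, we know of no earlier result that decides whether the limits of (1) are proper.

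This paper answers the question for runs that do not stop and have a bounded initial level set.

| Convex objectives | Are the accumulation points always properly efficient? |
|---|---|
| Two | Yes (Corollary 3.1) |
| Three, of class $C^\infty$ | No, whatever the quasi-distance (Theorem 4.1) |
| Three quadratics, $\varepsilon_k=o(1/k)$ | Yes (Theorem 5.1) |
| Three quadratics, $\varepsilon_k=O(1/k)$ | No (Example 5.1) |
| Four quadratics, exact steps, alternating weights | No (Example 5.2) |
| Any number, strongly convex with locally Lipschitz gradients | Yes (Proposition 5.1) |

The obstruction in Theorem 4.1 applies to every descent method with sufficient decrease. In addition, Theorems 3.1 and 3.2 characterize, for objectives bounded below, the points of a Pareto front that are limit values for some convex problem with that front.

Section 2 recalls the algorithm and derives its basic properties. Section 3 characterizes the limit values. Section 4 constructs the problem with three objectives. Section 5 treats strongly convex and quadratic objectives.

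## 2 Basic definitions and preliminary results

For $y,y'\in\mathbb R^m$, we write $y\le y'$ and $y\ll y'$ for the weak and the strict inequality in every coordinate. The unit vectors are $e_i$, and $e=(1,\dots,1)$. The letter $C$ denotes constants independent of $k$.

Throughout, $F:\mathbb R^n\to\mathbb R^m$ has convex components and $m\ge2$. Its *upper image* is $P=F(\mathbb R^n)+\mathbb R^m_+$.

**Definition 2.1** A point $x^*$ is

- **(a)** *weak efficient* if no $x$ satisfies $F(x)\ll F(x^*)$;
- **(b)** *efficient* if $F(x)\le F(x^*)$ implies $F(x)=F(x^*)$;
- **(c)** *properly efficient* if it is efficient and there is $M>0$ such that, whenever $F_i(x)<F_i(x^*)$, some $j$ satisfies $F_i(x^*)-F_i(x)\le M(F_j(x)-F_j(x^*))$.

**Proposition 2.1** (Geoffrion [7]) *A point is properly efficient if and only if it minimizes $\langle F(\cdot),w\rangle$ on $\mathbb R^n$ for some $w\gg0$.*

We use the assumptions of [11].

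- **(H1)** $q$ satisfies the triangle inequality, and $\alpha_1\|x-y\|\le q(x,y)\le\alpha_2\|x-y\|$ with $\alpha_1,\alpha_2>0$.
- **(H2)** $0<c_1<\beta_k<c_2$.
- **(H3)** $\{z^k\}\subset\mathbb R^m_+\setminus\{0\}$ is bounded and its accumulation points lie in $\mathbb R^m_{++}$.

**QDIP.** Fix $x^0$ and $\bar c>0$. If $x^k$ is weak efficient, stop. Otherwise put $\Omega^k=\{x\mid F(x)\le F(x^k)\}$ and take $x^{k+1}\in\Omega^k$ such that

$$0\in\partial_{\varepsilon_k}\langle F(\cdot),z^k\rangle(x^{k+1})+\beta_kq(x^{k+1},x^k)\,\partial q(\cdot,x^k)(x^{k+1})+N_{\Omega^k}(x^{k+1}),\tag{2}$$

$$q^2(x^{k+1},x^k)\le\bar c\,\|F(x^{k+1})-F(x^k)\|.\tag{3}$$

Here $0\le\varepsilon_k\to0$, $\partial_\varepsilon$ is the convex $\varepsilon$-subdifferential, $\partial$ is the limiting subdifferential and $N$ is the normal cone.

A run is *infinite* if it never stops, as is assumed in [11, Theorem 3.1]. It is *exact* if it satisfies (1). Exact runs satisfy (2) with $\varepsilon_k=0$, and they satisfy (3) when $\bar c\ge2\sup_k\|z^k\|/c_1$ [11, proof of Proposition 3.1].

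Put $s_k=\|x^{k+1}-x^k\|$ and $\rho_k=(\varepsilon_k+s_k^2)^{1/2}$. By (H1), $q(\cdot,x^k)$ is $\alpha_2$-Lipschitz. Hence the middle term of (2) has norm at most $c_2\alpha_2^2s_k$.

**Proposition 2.2 (Properties)** *Assume (H1)–(H3), and consider an infinite run with $\Omega^0$ bounded.*

**(a)** *$F(x^k)$ decreases to some $y^*$, every accumulation point has value $y^*$, and $\sum_k s_k^2<\infty$.*

**(b)** *There are $\mu^k\ge0$, with $\mu^k_i=0$ whenever $F_i(x^{k+1})<F_i(x^k)$, such that $w^k=z^k+\mu^k$ satisfies*

$$\langle F(x)-F(x^{k+1}),w^k\rangle\ge-\varepsilon_k-Cs_k\|x-x^{k+1}\|\qquad\forall x\in\mathbb R^n.\tag{4}$$

**(c)** *If the $F_i$ have locally Lipschitz gradients, then $\|\sum_iw_i^k\nabla F_i(x^{k+1})\|\le C\rho_k$.*

*Proof* **(a)** The iterates lie in the compact set $\Omega^0$ and their values are nonincreasing. Summing (3) gives $\alpha_1^2\sum_k s_k^2\le\bar c\,\|F(x^0)-y^*\|_1$.

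**(b)** Since $x^k$ is not weak efficient, the inequalities defining $\Omega^k$ satisfy Slater's condition. So each normal vector at $x^{k+1}$ has the form $\sum_i\mu_i^kg_i$, where $g_i\in\partial F_i(x^{k+1})$ and $\mu^k\ge0$ vanishes on the inactive constraints [13, Corollaries 23.7.1 and 23.8.1]. By (2), some $g\in\partial_{\varepsilon_k}\langle F(\cdot),z^k\rangle(x^{k+1})$ satisfies $\|g+\sum_i\mu_i^kg_i\|\le Cs_k$. Adding the subgradient inequalities gives (4).

**(c)** Test the $\varepsilon_k$-subgradient inequality at the points at distance $\sqrt{\varepsilon_k}$ from $x^{k+1}$. This gives $\|g-\sum_iz_i^k\nabla F_i(x^{k+1})\|\le C\sqrt{\varepsilon_k}$. Combine it with the bound in (b). □

## 3 The limit values of the algorithm

Benson and Morin [1] related proper efficiency to the stability of scalar problems in which objectives appear as constraints. The next definition uses problems of a similar kind.

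**Definition 3.1** Let $\emptyset\ne Z\subset\mathbb R^m_{++}$ and let $x^*$ be efficient. An index $i$ is *free* if, for some $z\in Z$, the point $x^*$ solves

$$\min\{\langle F(x),z\rangle\mid F_j(x)\le F_j(x^*)\ \ \forall j\ne i\}.\tag{5}$$

Otherwise $i$ is *binding*. The point $x^*$ is *$Z$-admissible* if some $x^\circ$ satisfies $F_i(x^\circ)<F_i(x^*)$ for all binding $i$.

**Remark 3.1** **a)** Admissibility depends only on $Z$, $P$ and $F(x^*)$. **b)** For $Z=\mathbb R^m_{++}$, every properly efficient point is admissible, because all indices are free. **c)** For $F(x)=(x^2,-x)$, the efficient point $0$ is not admissible for any $Z$.

**Theorem 3.1 (Necessity)** *Assume (H1)–(H3), and let $Z\subset\mathbb R^m_{++}$ contain the accumulation points of $\{z^k\}$. Then every accumulation point $x^*$ of an infinite run with $\Omega^0$ bounded is $Z$-admissible.*

*Proof* Efficiency is [11, Theorem 3.1], and we recall the argument. If $F(x)\le y^*$, then $\langle F(x)-F(x^{k+1}),\mu^k\rangle\le0$. Passing to the limit in (4) along a subsequence gives $\langle F(x)-y^*,z\rangle\ge0$ for some $z\in Z$. Hence $F(x)=y^*$.

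Suppose now that $F_i(x^k)>y_i^*$ for all $k$. Then $F_i$ decreases strictly at infinitely many steps, and $\mu_i^k=0$ at those steps. Take a subsequence of them along which $z^k\to z\in Z$. If $x$ is feasible for (5), then $\langle F(x)-F(x^{k+1}),\mu^k\rangle\le0$ along this subsequence. So (4) gives $\langle F(x)-y^*,z\rangle\ge0$, and $i$ is free.

Consequently, for large $k$, we have $F_i(x^k)=y_i^*$ for every binding $i$. Since $x^k$ is not weak efficient, some $x^\circ$ satisfies $F(x^\circ)\ll F(x^k)$. □

**Corollary 3.1 (Proper efficiency)** *In Theorem 3.1, $x^*$ is properly efficient in each of the following cases:*

**(a)** *$m=2$;*

**(b)** *$m=3$ and no two objectives have a common minimizer;*

**(c)** *$P$ has only one supporting hyperplane at $F(x^*)$.*

*Proof* Let $W$ be the convex cone of all $w\ge0$ such that $x^*$ minimizes $\langle F(\cdot),w\rangle$. By the convex theorem of the alternative [13, Theorem 21.1], $W\neq\{0\}$.

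Suppose that $x^*$ is not properly efficient. Then $W$ contains no positive vector, so all its elements vanish at a common coordinate. We claim:

(∗) For every nonzero $w\in W$, there are an index $i$ and a nonzero $w'\in W$ with $w_i>0=w'_i$.

Indeed, $\langle F(x^\circ)-F(x^*),w\rangle\ge0$, so $w_i>0$ for some free $i$. The theorem of the alternative, applied to (5), gives $\lambda\ge0$ and $w'\ge0$, not both zero, with $w_i'=0$ and $\lambda z+w'\in W$. Since $z\gg0$, we must have $\lambda=0$. This proves (∗).

By (∗), $W$ is not a ray, which excludes (a) and (c). If $m=3$, we may assume that $W\subset\{w_3=0\}$. Two applications of (∗) then give $e_1,e_2\in W$, which excludes (b). □

The next result shows that nothing more can be said about the position of the limit value on the Pareto front, even for exact Euclidean steps.

**Theorem 3.2 (Sufficiency)** *Let the $F_i$ be bounded below, let $x^*$ be $Z$-admissible, and let $\{x\mid F(x)\le F(x^*)\}$ be bounded. Then there is a convex map $\tilde F:\mathbb R^{m+1}\to\mathbb R^m$ with the same upper image as $F$, and an infinite exact run for $\tilde F$ that converges to a point with value $F(x^*)$.*

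*In this run, $\Omega^0$ is bounded, $q$ is Euclidean, $\beta_k=1$, and $\{z^k\}$ is bounded with all its accumulation points in $Z$.*

*Proof* Assume $F(x^*)=0$. All nonempty level sets of $F$ have the same recession cone, so they are compact. Hence $P$ is closed and convex, and $\{y\in P\mid\langle y,z\rangle\le c\}$ is compact for $z\gg0$.

Some index is free, since otherwise $F(x^\circ)\ll0$. For each free $i$, fix $z^{(i)}\in Z$ as in (5). Let $\theta\in(0,1]$ be the ratio of the smallest to the largest coordinate among these vectors.

*Step 1: approximate multipliers.* For every free $i$ and every $\eta>0$, there is $\mu\ge0$ with

$$\mu_i=0,\qquad\langle y,z^{(i)}+\mu\rangle\ge-\eta\quad\forall y\in P.\tag{6}$$

To see this, put $\varphi(u)=\inf\{\langle y,z^{(i)}\rangle\mid y\in P,\ y_j\le u_j\ \forall j\ne i\}$. This function is convex, nonincreasing and bounded below. It is lower semicontinuous by compactness, and $\varphi(0)=0$ by (5). So it has an affine minorant $-\eta-\sum_{j\ne i}\mu_ju_j$, and monotonicity forces $\mu_j\ge0$. Taking $u_j=y_j$ gives (6).

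*Step 2: a polygonal line.* Let $i_0,i_1,\dots$ run cyclically through the free indices, and put $t_l=2^{-l}$. For $l=0,1,\dots$ in turn, choose a positive integer $N_l$ and set

$$\sigma_l=\frac{t_{l+1}}{N_l},\qquad d_l=\frac{\sigma_lt_{l+1}}{z^{(i_l)}_{i_l}},\qquad\eta_l=\frac{\sigma_lt_{l+1}}2.$$

Then take $\mu^{(l)}$ from (6) with $i=i_l$ and $\eta=\eta_l$, and put $a^l=z^{(i_l)}+\mu^{(l)}$. We choose $N_l$ so large that

$$\sigma_l\le\theta\sigma_r\quad\text{and}\quad\|a^r\|_1d_l\le2^{r-l}\eta_r\qquad\forall r<l.$$

Define $b^l=\sum_{r\ge l}d_re_{i_r}$, so that $\langle a^l,b^{l+1}\rangle\le\eta_l$. Let $\Gamma$ be the polygonal line with vertices $p^l=(b^l,t_l)$. These vertices tend to $0$. Put

$$L_l(y,t)=\sigma_l(t-t_{l+1})-\langle a^l,y-b^{l+1}\rangle.$$

This affine function vanishes on $[p^l,p^{l+1}]$. It is nonpositive on $\Gamma$ and on $P\times\{0\}$, because:

- for $r<l$, $L_l(p^r)-L_l(p^{r+1})\le t_{r+1}(\sigma_l-\theta\sigma_r)\le0$;
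- for $r\ge l+2$, $L_l(p^r)\le-\eta_l+\langle a^l,b^{l+1}\rangle\le0$;
- for $y\in P$, (6) gives $L_l(y,0)\le-2\eta_l+\eta_l+\eta_l=0$.

*Step 3: the problem.* We use the scalarizing function $\pi_P(y)=\min\{\lambda\mid y+\lambda e\in P\}$ of [8]. It is convex, and it is finite because $0$ is a minimal point of $P$. Define

$$\pi(y,t)=\max\Big\{0,\ |t|-1,\ \pi_P(y),\ \sup_l\frac{L_l(y,t)}{\|a^l\|_1}\Big\},\qquad\tilde F(y,t)=y+2\pi(y,t)e.$$

The supremum is finite, since its terms have bounded gradients and are nonpositive at $0$. So $\tilde F$ is convex, with values in $P$. We have $\tilde F(y,t)=y$ on $\Gamma$ and on $P\times\{0\}$. Hence the upper image of $\tilde F$ is $P$.

If $\tilde F(y,t)\le b^0$, then $y+\pi e$ and $y+2\pi e$ both lie in the compact set $P\cap(b^0-\mathbb R^m_+)$. This bounds $\pi$, $y$ and $t$.

*Step 4: the run.* Start at $p^0$ and traverse each edge $[p^l,p^{l+1}]$ in $N_l$ equal steps. On this edge put $i=i_l$ and $\Delta_l=d_l/N_l$, and use the weight $z^k=z^{(i)}+\Delta_le_i$. Since $\Delta_l\to0$, the weights accumulate only in $Z$. By the definition of $\pi$,

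$$\langle\tilde F(y,t),z^k+\mu^{(l)}\rangle\ge\langle y,a^l+\Delta_le_i\rangle+L_l(y,t)=\Delta_ly_i+\sigma_lt+\text{const},$$

with equality on the edge. Add $\frac12\|(y,t)-x^k\|^2$ to both sides. The right side is then minimized at $x^k-(\Delta_le_i,\sigma_l)=x^{k+1}$, and therefore so is the left side.

The step decreases $\tilde F_i$ and leaves the other objectives unchanged, and $\mu^{(l)}_i=0$. Thus $x^{k+1}$ solves (1), with multiplier $\mu^{(l)}$.

Finally, $\tilde F(x^k)$ is positive in the free coordinates and zero in the binding ones. For small $\lambda>0$, the point $\lambda F(x^\circ)\in P$ satisfies $\lambda F(x^\circ)\ll\tilde F(x^k)$. So the run never stops. □

## 4 The case of three objectives

We now construct one problem on which no quasi-distance restores proper efficiency. Its first two objectives are nearly equal, but their ratio oscillates. Keeping both nonincreasing then forces both down to their minimum. Other uses of oscillating convex functions in counterexamples can be found in [3].

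### 4.1 The problem

Write $x=(u,v)\in\mathbb R^2$ and $\delta=u^4-v$. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For a small $\kappa\in(0,\frac12]$, put

$$\omega=\frac{4\pi}{\kappa},\qquad\eta=\frac1{32\omega^2}.$$

Define

$$R=\kappa\,\delta^2\,\chi\Big(\frac{\delta}{\eta v}\Big)\sin(\omega\log v)\quad\text{if }\delta>0\text{ and }v>0,\qquad R=0\quad\text{otherwise},$$

and let $\Phi_\pm=\max\{\delta,0\}^2\pm R$. Let $\psi:\mathbb R_+\to\mathbb R_+$ be any convex $C^1$ function that vanishes only at $0$. The problem is

$$F=(\psi\circ\Phi_+,\ \psi\circ\Phi_-,\ v).\tag{7}$$

**Proposition 4.1** *For small $\kappa$, the map (7) is convex and $C^1$, and its level sets are bounded. It is $C^\infty$ if $\psi$ is $C^\infty$ with all derivatives zero at $0$. Its efficient set is $\{0\}\times(-\infty,0]$. The origin is the only efficient point that is not properly efficient.*

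*Proof* Regard $R$ as a function of $(\delta,v)$. On $\chi(s)$, with $s=\delta/(\eta v)$, the operators $\delta\partial_\delta$ and $v\partial_v$ act as $\pm s\partial_s$. So there is $C_0$, depending only on $\chi$, such that

$$|R_\delta|\le C_0\kappa\delta,\quad|R_{\delta\delta}|\le C_0\kappa,\quad|R_{\delta v}|\le C_0\kappa\omega\frac\delta v,\quad|R_{vv}|\le C_0\kappa\omega^2\frac{\delta^2}{v^2}.$$

Take $\kappa\le1/C_0$. Consider a point with $0<\delta\le2\eta v$ and a direction $(p,h)$, and put $d=4u^3p-h$. The second derivative of $\Phi_\pm$ in this direction is at least

$$d^2-2\omega\frac\delta v|dh|-\omega^2\frac{\delta^2}{v^2}h^2+12\delta u^2p^2\ \ge\ \frac{d^2}2-3\omega^2\frac{\delta^2}{v^2}h^2+12\delta u^2p^2.$$

Here $u^4\le2v$, so $h^2\le2d^2+64vu^2p^2$. Therefore

$$3\omega^2\frac{\delta^2}{v^2}h^2\le24\omega^2\eta^2d^2+384\omega^2\eta\,\delta u^2p^2\le\frac{d^2}2+12\delta u^2p^2,$$

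and the second derivative is nonnegative. Near every other point of $\{\delta>0\}$ we have $\Phi_\pm=\delta^2$.

Thus $\Phi_\pm$ is positive and locally convex on $\{\delta>0\}$. It is continuous and vanishes on the convex set $\{\delta\le0\}$. Its restriction to each line is therefore convex. Since $\psi$ is convex and increasing, $F$ is convex.

On bounded subsets of $\{\delta>0\}$, the gradient of $\Phi_\pm$ is $O(\delta)$. Each higher derivative is bounded by a power of $1/\delta$, because $v\ge\delta/(2\eta)$ wherever $R\ne0$. Also $\delta^2/2\le\Phi_\pm\le2\delta^2$ there. These facts give the smoothness statements. On a level set, $v$ and $u^4-v$ are bounded above, so the set is bounded.

A point with $v>0$ is dominated by the origin. A point with $v\le0$ and $u\ne0$ is dominated by $(0,v)$. The remaining points have the mutually nondominated values

$$F(0,-s)=(\psi(s^2),\psi(s^2),-s),\qquad s\ge0.\tag{8}$$

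For $s>0$, the gradients of $F_1$ and $F_2$ at $(0,-s)$ are negative multiples of $\nabla F_3$, so Proposition 2.1 gives proper efficiency. At the origin the trade-off $s/\psi(s^2)$ is unbounded. □

### 4.2 Behavior of descent sequences

For $r>0$, consider the nonempty open set $U_r=\{0<v<r,\ 0<\delta<\eta v/4\}$.

**Theorem 4.1 (Improper limit)** *Let $F$ be as in Proposition 4.1.*

**(a)** *Let $K>0$ and let $r>0$ be small enough. Suppose that $x^0\in U_r$ and*

$$F(x^{k+1})\le F(x^k),\qquad\|x^{k+1}-x^k\|^2\le K\|F(x^{k+1})-F(x^k)\|\qquad\forall k.\tag{9}$$

*Then no iterate and no accumulation point is properly efficient.*

**(b)** *Fix $\bar c$ and any $q$, $\{\beta_k\}$, $\{z^k\}$ that satisfy (H1)–(H3), with $z^k\gg0$ for all $k$. There are $r,\bar\varepsilon>0$ such that every run of QDIP with $x^0\in U_r$ and $\sup_k\varepsilon_k\le\bar\varepsilon$ is infinite and converges to the origin.*

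*Proof* **(a)** It suffices to show that $v_k\ge0$ for all $k$.

Since $\psi$ is strictly increasing, $\Phi_+(x^k)$ and $\Phi_-(x^k)$ are nonincreasing. Their sum is $2\max\{\delta_k,0\}^2$, so $\max\{\delta_k,0\}$ is nonincreasing too. Once $\delta_k\le0$, this inequality persists, and it gives $v_k\ge u_k^4\ge0$. It remains to prove that

$$\delta_k\le\eta v_k\quad\text{as long as }\delta_k>0.\tag{10}$$

*Step 1: the steps are short.* Suppose that $0<\delta_k\le\eta v_k$. Then $v_k\le u_k^4\le2r$ and $v_{k+1}\ge-\delta_k\ge-v_k$. For small $r$ we also have $F_i(x^k)\le\psi(2\delta_k^2)\le v_k$ for $i=1,2$. Hence (9) gives

$$\|x^{k+1}-x^k\|^2\le4Kv_k\le4Ku_k^4.\tag{11}$$

For small $r$, it follows that $u_{k+1}^4\ge(1-\eta)u_k^4$. Therefore

$$v_{k+1}\ge u_{k+1}^4-\delta_k\ge(1-2\eta)v_k.$$

So the phase $\phi_k=\omega\log v_k$ is nonincreasing, and it drops by at most $4\omega\eta\le1$ in this step.

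*Step 2: each period reduces $\delta$.* Suppose that $0<\delta_j\le\eta v_j$ for all $j\le k$. For these $j$,

$$\Phi_-(x^j)=\delta_j^2(1-\kappa\sin\phi_j).$$

The interval $[\phi_k,\phi_0]$ contains at least $(\phi_0-\phi_k)/(2\pi)-2$ periods $[2\pi l-\pi,\,2\pi l+\pi]$ with $l\in\mathbb Z$. By Step 1, the phase cannot skip an interval of length $2\pi/3$. So each such period contains phases $\phi_j$ and $\phi_{j'}$ with $j<j'$, $\sin\phi_j\ge\frac12$ and $\sin\phi_{j'}\le-\frac12$. The inequality $\Phi_-(x^{j'})\le\Phi_-(x^j)$ gives

$$\delta_{j'}^2\le\frac{1-\kappa/2}{1+\kappa/2}\,\delta_j^2\le\exp(-\kappa)\,\delta_j^2.$$

Multiplying over the periods and using $\kappa\omega=4\pi$, we obtain

$$\delta_k\le\delta_0\exp\Big(\kappa-\frac{\kappa(\phi_0-\phi_k)}{4\pi}\Big)=\exp(\kappa)\frac{\delta_0}{v_0}v_k\le\frac\eta2v_k.$$

Since $v_{k+1}\ge v_k/2$, we get $\delta_{k+1}\le\delta_k\le\eta v_{k+1}$. This proves (10) by induction.

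**(b)** A run of QDIP satisfies (9) with $K=\bar c/\alpha_1^2$. While $\delta_k>0$, (10) gives $F(x^k)\gg0=F(0)$, so the run does not stop.

Suppose that $\delta_k>0\ge\delta_{k+1}$. Then the first two constraints of $\Omega^k$ are inactive at $x^{k+1}$, so $N_{\Omega^k}(x^{k+1})\subset\{0\}\times\mathbb R_+$. Let $g=(g_u,g_v)$ be the $\varepsilon_k$-subgradient in (2). Testing it at $x^{k+1}-(0,h)$, with $h>0$, gives

$$g_v\ge z_3^k-(z_1^k+z_2^k)\frac{\psi(2h^2)}h-\frac{\varepsilon_k}h.$$

By hypothesis, $\zeta=\inf_kz_3^k>0$. Choose first $h$ and then $\bar\varepsilon$, independently of $k$ and $r$, so that $g_v\ge\zeta/2$. Then (2) and (11) give

$$\zeta/2\le c_2\alpha_2^2s_k\le2c_2\alpha_2^2\sqrt{Kr},$$

which is false for small $r$.

Thus the run is infinite. It is bounded, and its accumulation points are efficient and satisfy $v\ge0$. The only such point is the origin. □

**Remark 4.1** **a)** The function $\psi$ may vanish at $0$ as fast as we please. By (8), no prescribed nonlinear bound on the trade-offs can replace Geoffrion's linear one. **b)** In (b), each iterate is strictly dominated by the properly efficient points $(0,-s)$ with $s>0$ small. **c)** Condition (9) also holds for other methods, such as steepest descent with the Armijo rule [6].

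## 5 Strongly convex and quadratic cases

In this section we assume (H1)–(H3) and consider an infinite run with $\Omega^0$ bounded. By (H3), there is $\zeta>0$ such that $w^k\ge z^k\ge\zeta e$ for large $k$.

**Proposition 5.1** *If all the $F_i$ are strongly convex and have locally Lipschitz gradients, then every accumulation point $x^*$ is properly efficient.*

*Proof* Put $r_k=\|x^{k+1}-x^*\|$, which is positive because the run is infinite. Since $F(x^{k+1})\ge F(x^*)$, strong convexity gives $c>0$ such that

$$\langle\nabla F_i(x^{k+1}),x^{k+1}-x^*\rangle\ge cr_k^2\qquad\forall i.$$

By Proposition 2.2(c), $\|w^k\|_1r_k\le C\rho_k$. Hence

$$\Big\|\sum_iw_i^k\nabla F_i(x^*)\Big\|\le C\rho_k+C\|w^k\|_1r_k\to0.$$

The set $\{\sum_iw_i\nabla F_i(x^*)\mid w\ge\zeta e\}$ is polyhedral, hence closed. So it contains $0$, and Proposition 2.1 applies. □

Without strong convexity, the answer for three quadratics depends on the errors.

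**Theorem 5.1 (Three quadratics)** *Let $m=3$ and let the $F_i$ be convex quadratic functions. Suppose that $\sum_{j\le k}\varepsilon_j=o(\log k)$, as happens when $\varepsilon_k=o(1/k)$. Then every accumulation point is properly efficient.*

*Proof* Suppose that an accumulation point is not properly efficient. Translate it to $0$ and assume $F(0)=0$. By the proof of Corollary 3.1, it minimizes two of the objectives. So we may write

$$F_i(x)=\tfrac12\langle A_ix,x\rangle\quad(i=1,2),\qquad F_3(x)=\tfrac12\langle A_3x,x\rangle-\langle a,x\rangle,$$

with $A_i$ symmetric and positive semidefinite. We have $a\neq0$, since otherwise $0$ would minimize $F_1+F_2+F_3$. The matrix $A_1+A_2+A_3$ is positive definite, since otherwise $\Omega^0$ would contain a ray. Also $F_1(x^k)>0$ and $F_2(x^k)>0$, because $x^k$ is not weak efficient.

Let $k$ be large and write $x=x^{k+1}$. Since $F(x)\ge0$, we have $\langle\nabla F_i(x),x\rangle\ge\frac12\langle A_ix,x\rangle$ for all $i$. Proposition 2.2(c) then gives $\|x\|\le C\rho_k$. Dividing the same estimate by $w_3^k$, we obtain

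$$a=\lambda_1A_1x+\lambda_2A_2x+O(\rho_k),\qquad\lambda_i=\mu_i^k/w_3^k.\tag{12}$$

In particular $\lambda_1+\lambda_2>0$.

The objective $F_2$ decreases strictly at infinitely many steps, and $\lambda_2=0$ at those steps. Hence $a$ belongs to the range of $A_1$. In the same way it belongs to the range of $A_2$. For $i=1,2$, write $a=A_ib_i$ and define

$$\nu_i(x)=\big(\langle A_ib_i,b_i\rangle\langle A_ix,x\rangle\big)^{1/2},\qquad\Psi_k=\min\{\nu_1(x^k),\nu_2(x^k)\}>0.$$

By the Cauchy–Schwarz inequality, $\langle a,x\rangle\le\nu_i(x)$. We claim that

$$(1-C\rho_k^2)\Psi_k\le\Psi_{k+1}\le C\rho_k^2.\tag{13}$$

*Left inequality.* If $\lambda_1,\lambda_2>0$, then $F_1$ and $F_2$ do not change, so $\Psi_{k+1}=\Psi_k$. Otherwise, say $\lambda_1>0=\lambda_2$. Then $\nu_1(x)=\nu_1(x^k)$, and (12) gives $A_1(\lambda_1x-b_1)=O(\rho_k)$. So the angle between $x$ and $b_1$, in the semi-inner product defined by $A_1$, is $O(\rho_k)$. Thus

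$$\Psi_{k+1}\ge\langle a,x\rangle\ge(1-C\rho_k^2)\nu_1(x)\ge(1-C\rho_k^2)\Psi_k.$$

*Right inequality.* From $F_3(x)\ge0$ we get $\langle a,x\rangle\le C\rho_k^2$. Taking the inner product of (12) with $x$ gives $\lambda_i\nu_i(x)^2\le C\rho_k^2$ for $i=1,2$. By (12) again, some $i$ satisfies

$$\|a\|/3\le\lambda_i\|A_ix\|\le C\lambda_i\nu_i(x).$$

For that $i$ we obtain $\nu_i(x)\le C\rho_k^2$. This proves (13).

By Proposition 2.2(a), $S_k=\sum_{j\le k}\rho_j^2=o(\log k)$. The left inequality in (13) gives, for some $c>0$ and all large $k$,

$$\Psi_{k+1}\ge c\exp(-2CS_k)\ge k^{-1/2}.$$

The right inequality then forces $S_k$ to grow at least like $\sqrt k$, a contradiction. □

The next two examples show that neither $o(1/k)$ nor $m=3$ can be relaxed. In both, $q$ is Euclidean and the level sets are bounded.

**Example 5.1 (Errors of order $1/k$)** Let $z^k=(1,1,1)$, $\beta_k=1$ and

$$F(u,v,h)=(v^2+h^2,\ v^2,\ u^2-v).$$

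With $a_j=1/(j+1)$ and $b_j=(a_j^2-a_{j+1}^2)^{1/2}$, put

$$x^{2j}=\big(\sqrt{2a_j},\,a_j,\,0\big),\qquad x^{2j+1}=\big(\sqrt{2a_{j+1}},\,a_{j+1},\,b_j\big).$$

Then $F(x^{2j})=(a_j^2,a_j^2,a_j)$ and $F(x^{2j+1})=(a_j^2,a_{j+1}^2,a_{j+1})$. These values are nonincreasing and positive, and $F(0)=0$. So no iterate is weak efficient. Since $s_{2j}^2\le5(a_j-a_{j+1})$ and $s_{2j+1}^2=b_j^2$, condition (3) holds with $\bar c=5$.

For $k=2j$ the first constraint is active, so $\xi^k=(0,1,b_j/a_{j+1})$ is normal to $\Omega^k$ at $x^{k+1}$. For $k=2j+1$ the second constraint is active, and we take $\xi^k=(0,1,0)$. In both cases $f=F_1+F_2+F_3$ satisfies

$$\nabla f(x^{k+1})+(x^{k+1}-x^k)+\xi^k=O(k^{-1/2}).$$

As $\nabla^2f\succeq2I$, we have $g\in\partial_\varepsilon f(x)$ whenever $\|g-\nabla f(x)\|^2\le4\varepsilon$. Hence (2) holds with $\varepsilon_k=O(1/k)$.

The limit $0$ is not properly efficient, because $F(0,s,0)=(s^2,s^2,-s)$.

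**Example 5.2 (Four quadratics, exact steps)** Let

$$F(u,v,h)=(15v^2,\ 15h^2,\ u^2-2v+h,\ u^2+v-2h).$$

Take $\beta_k=6$, with $z^k=(3,3,2,1)$ for even $k$ and $z^k=(3,3,1,2)$ for odd $k$. Start at any point of the open set $0<v,h<\min\{1,u^2\}/30$.

For even $k$, the objective in (1), divided by $3$, is

$$u^2+15v^2+15h^2-v+\|x-x^k\|^2.$$

Under the single constraint $|v|\le v_k$, its minimizer is $(u_k/2,\,v_k,\,h_k/16)$, because $30v_k<1$. For odd $k$, the roles of $v$ and $h$ are exchanged.

This recursion gives $0<v_k,h_k\le4u_k^2/30$ for all $k$. So each step changes $F_3$ and $F_4$ by at most $-\frac34u_k^2+\frac8{30}u_k^2<0$. The omitted constraints therefore hold, and the recursion is the exact run.

Since $F(x^k)\gg0=F(0)$, the run is infinite. Its limit $0$ is not properly efficient, because $F(0,s,s)=(15s^2,15s^2,-s,-s)$.

## 6 Conclusions

Under the hypotheses of [11], the efficiency of the accumulation points improves to proper efficiency for all convex problems with two objectives. With three objectives, this improvement is out of reach for every descent method with sufficient decrease. For objectives bounded below, admissibility is the exact description of the limit values in terms of the Pareto front.

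For three convex quadratics, infinite runs of the exact algorithm of [12] have properly efficient accumulation points. The error condition $\varepsilon_k\to0$ of [11] does not preserve this property.

Example 5.2 uses alternating weights. We do not know whether an infinite exact run with constant parameters can have an improper limit on a convex quadratic problem.
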